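# A Short Induction for the Error Bound of Star Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Star sampling estimates the entries of a factorized tensor by counting how often their indices are drawn. For nonnegative factors and independent samples, Lu, Hu and Zeng give a sample size that guarantees relative error $\delta$ on a positive entry, and they derive it from the Chernoff bound. We give a self-contained proof that only compares neighboring binomial probabilities. For $0<\delta\le1$, which includes the whole range treated in the original proof, one induction handles both tails, with no moment generating function, parameter choice or Taylor expansion. It also yields a sample size valid for every $\delta>0$. The original theorem is stated for all $\delta>0$, but it is false for large $\delta$. We show that it holds exactly when $\delta\le\delta_*$, where $1.81<\delta_*<1.82$.

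## 1 Introduction

A tensor given by its factors may have too many entries to list, even when only the largest are wanted. Star sampling [Lu *et al.*, 2017] finds candidates by drawing indices at random, with a preference for large entries. Its guarantee says how many draws make the counts reliable.

Let $\boldsymbol A^{(n)}\in\mathbb R^{L_n\times R}$, $n\in[N]$, be the factor matrices of a CANDECOMP/PARAFAC model. The entry with index $\boldsymbol i=(i_1,\dots,i_N)$ is
$$x_{\boldsymbol i}=\sum_{r=1}^R\prod_{n=1}^N a^{(n)}_{i_nr}.$$
Throughout, the factors are nonnegative, $\boldsymbol i$ is fixed with $x_{\boldsymbol i}>0$, and logarithms are natural. Given a positive integer $k$, the algorithm takes $s$ independent samples and returns a score $\hat x_{\boldsymbol i}$. With the weight vector $\boldsymbol w$ of Section 3.1, the probability of failure at relative error $\delta$ is
$$P_\delta=\Pr\left(\left|\frac{\hat x_{\boldsymbol i}\|\boldsymbol w\|_1}{s}-x_{\boldsymbol i}^k\right|>\delta x_{\boldsymbol i}^k\right).$$
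Theorem 1 of [Lu *et al.*, 2017] asserts, for $\delta>0$ and $\sigma\in(0,1)$, that
$$s\ge\frac{3\|\boldsymbol w\|_1\log(2/\sigma)}{\delta^2x_{\boldsymbol i}^k}\quad\Longrightarrow\quad P_\delta\le\sigma. \tag{1}$$
Its proof quotes a Chernoff bound for $\delta\in(0,1)$, and some restriction on $\delta$ is necessary. In this work, we prove (1) from first principles, with the same constants, for every $\delta$ for which it is true.

## 2 Related Work

The analysis of star sampling parallels that of diamond sampling [Ballard *et al.*, 2015]. Both leave the concentration step to the Chernoff bound [Chernoff, 1952; Hagerup and Rüb, 1990].

The shortest earlier proof of this step that we know, for a binomial variable $X$ with mean $\mu$ and $\delta\le1$, runs as follows. One factors the moment generating function and bounds it to get $\mathbb E e^{\lambda(X-\mu)}\le\exp(\mu(e^\lambda-1-\lambda))$. One then proves the Taylor estimate $e^\lambda-1-\lambda\le3\lambda^2/4$ for $|\lambda|\le1$, chooses $\lambda=\pm2\delta/3$, applies Markov's inequality to each tail, and adds the results. The other proofs surveyed in [Mulzer, 2018], and the counting proof of [Linial and Luria, 2014], either lose constants or reach a relative entropy that must still be estimated. The combinatorial proof of [Kuszmaul, 2025] avoids such estimates but loses a constant factor in the exponent.

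Comparing neighboring binomial probabilities is a much older idea. It underlies the first proof of the law of large numbers [Bernoulli, 1713] and the tail estimates in [Feller, 1968, Section VI.3]. The closest work to ours is [Arratia and Baxendale, 2015, Lemma 2.1 and Theorem 1.1], which obtains a one-step recursion for each tail from a size bias coupling and iterates it. Our Lemma 2 is essentially the binomial case of those two recursions, weakened to a common factor. That paper reaches exponential bounds through Gamma function estimates or a moment generating function.

Our contribution is to observe that the common factor makes this further analysis unnecessary. The two tails become one quantity, and replacing the logarithm by a chord solves its recursion in closed form. For $\delta\le1$, the only analytic facts needed are the concavity of the logarithm and $\log2>2/3$. The resulting bound is smaller than the one required by (1). Unlike the moment generating function argument, ours uses the exact binomial distribution, which star sampling supplies.

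## 3 Star Sampling

### 3.1 The Sampling Procedure

For $\boldsymbol r=(r_1,\dots,r_k)\in[R]^k$, put
$$e^{(n)}_{j\boldsymbol r}=\prod_{q=1}^k a^{(n)}_{jr_q},\qquad w_{\boldsymbol r}=\prod_{n=1}^N\|\boldsymbol e^{(n)}_{*\boldsymbol r}\|_1,$$
where $\boldsymbol e^{(n)}_{*\boldsymbol r}$ is the vector $(e^{(n)}_{j\boldsymbol r})_{j\in[L_n]}$. Algorithm 1 of [Lu *et al.*, 2017] starts with all scores at zero and performs $s$ independent rounds of the following steps.

1. Draw $\boldsymbol r$ with probability $w_{\boldsymbol r}/\|\boldsymbol w\|_1$.
2. Independently for each $n$, draw $j_n$ with probability $|e^{(n)}_{j_n\boldsymbol r}|/\|\boldsymbol e^{(n)}_{*\boldsymbol r}\|_1$.
3. Add the sign of $\prod_n e^{(n)}_{j_n\boldsymbol r}$ to the score of $(j_1,\dots,j_N)$.

### 3.2 Theoretical Analysis

Write
$$X=\hat x_{\boldsymbol i},\qquad p=\frac{x_{\boldsymbol i}^k}{\|\boldsymbol w\|_1},\qquad \mu=sp,\qquad Q(u)=\Pr(|X-\mu|>u),$$
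so that $P_\delta=Q(\delta\mu)$. We first identify the distribution of $X$ by the calculation of Lu *et al.*, repeated here for completeness. We then show how $Q$ drops over one unit step, and iterate.

**Lemma 1.** *The score $X$ is binomial with parameters $s$ and $p$.*

*Proof.* The column norms cancel, so a round draws $(\boldsymbol r,\boldsymbol i)$ with probability $\prod_n e^{(n)}_{i_n\boldsymbol r}/\|\boldsymbol w\|_1$. This also holds when $w_{\boldsymbol r}=0$, since the product then vanishes. Summing over $\boldsymbol r$ gives $p$, because
$$\sum_{\boldsymbol r}\prod_n e^{(n)}_{i_n\boldsymbol r}=\prod_{q=1}^k\sum_{r_q}\prod_n a^{(n)}_{i_nr_q}=x_{\boldsymbol i}^k.$$
Every pair that can be drawn has sign $+1$, and the rounds are independent. □

**Lemma 2.** *For every real $u\ge0$, we have $Q(u+1)\le Q(u)/(1+u/\mu)$.*

*Proof.* If $p=1$, both sides are zero. Otherwise let $b_j=\Pr(X=j)$, which equals $\binom sj p^j(1-p)^{s-j}$ for $0\le j\le s$ and is zero for other $j$. Since $p/(1-p)=\mu/(s-\mu)$,
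$$\frac{b_{j+1}}{b_j}=\frac{\mu}{j+1}\cdot\frac{s-j}{s-\mu}\le\frac{\mu}{j+1}\qquad(\mu<j\le s), \tag{2}$$
$$\frac{b_{j-1}}{b_j}=\frac{j}{\mu}\cdot\frac{s-\mu}{s-j+1}\le\frac j\mu\qquad(0\le j<\mu). \tag{3}$$
For $j>\mu+u$, the ratio (2) is at most $1/(1+u/\mu)$. For $j<\mu-u$, the ratio (3) is at most $1-u/\mu\le1/(1+u/\mu)$. Hence
$$Q(u+1)=\sum_{j>\mu+u}b_{j+1}+\sum_{j<\mu-u}b_{j-1}\le\frac{Q(u)}{1+u/\mu}.\qquad\square$$

**Theorem 1.** *Suppose that the factors are nonnegative and $x_{\boldsymbol i}>0$. For every $\delta>0$,*
$$P_\delta\le(1+\delta)^{(1-\delta\mu)/2}. \tag{4}$$
*In particular, for $0<\delta\le1$ and $\sigma\in(0,1)$, implication (1) holds, even with $\sigma/\sqrt2$ in its conclusion.*

*Proof.* Put $t=\delta\mu$. Concavity of the logarithm gives $1+\theta y\ge(1+y)^\theta$ for $y\ge0$ and $\theta\in[0,1]$. Thus $1+u/\mu\ge(1+\delta)^{u/t}$ for $0\le u\le t$. We claim that
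$$Q(u)\le(1+\delta)^{-u(u-1)/(2t)}\qquad(0\le u\le t).$$
For $u\le1$ the right side is at least $1$. If the claim holds at $u$ and $u+1\le t$, then Lemma 2 gives
$$Q(u+1)\le(1+\delta)^{-u/t}\,Q(u)\le(1+\delta)^{-(u+1)u/(2t)}.$$
The claim follows by induction, and the case $u=t$ is (4).

For $\delta\le1$ we have $2\ge1+\delta\ge2^\delta\ge e^{2\delta/3}$, so (4) yields $P_\delta\le\sqrt2\,e^{-\delta^2\mu/3}$. The hypothesis of (1) says precisely that $e^{-\delta^2\mu/3}\le\sigma/2$. □

## 4 Large Relative Errors

In this section, we examine (1) for $\delta>1$. Nothing here is needed for the range treated in the original proof.

### 4.1 A Counterexample and a Replacement

Take $R=1$, let $\boldsymbol A^{(1)}$ be a column of $L$ ones, and let every other factor be the $1\times1$ matrix $(1)$. For any $k$, we have $x_{\boldsymbol i}=1$ and $\|\boldsymbol w\|_1=L$. Choose $L=100$, $s=1$, $\delta=98$ and $\sigma=1/200$. The hypothesis of (1) holds, as $300\log(400)/98^2<1$. However, with probability $1/100$ the estimate equals $100$ and its error is $99$. Thus $P_\delta=1/100>\sigma$.

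Solving (4) for $s$ gives a valid replacement. For every $\delta>0$ and $\sigma\in(0,1)$,
$$s\ge\frac{\|\boldsymbol w\|_1}{\delta x_{\boldsymbol i}^k}\left(1+\frac{2\log(1/\sigma)}{\log(1+\delta)}\right)\quad\Longrightarrow\quad P_\delta\le\sigma.$$

### 4.2 The Exact Range

Let $h(\delta)=(1+\delta)\log(1+\delta)-\delta=\int_0^\delta\log(1+v)\,dv$. The quotient
$$\frac{h(\delta)}{\delta^2}=\int_0^1\frac{\log(1+\delta v)}{\delta}\,dv$$
is continuous, and it is strictly decreasing because $\log(1+y)/y$ is. It is above $1/3$ at $\delta=1.81$ and below $1/3$ at $\delta=1.82$. Let $\delta_*$ be the unique point where it equals $1/3$.

The next proof recovers Chernoff's exponent $h$ from (2), by the iteration of [Arratia and Baxendale, 2015]. The converse is the standard Poisson calculation showing that this exponent is sharp.

**Theorem 2.** *Fix $\delta>0$. Implication (1) holds for all nonnegative factors, all positive entries, all $k$ and $s$, and all $\sigma\in(0,1)$ if and only if $\delta\le\delta_*$.*

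*Proof.* Theorem 1 covers $\delta\le1$. Let $1<\delta\le\delta_*$ and $t=\delta\mu$, and assume $p<1$, since otherwise $P_\delta=0$. The lower tail is now empty, so $P_\delta=U(t)$, where $U(u)=\Pr(X>\mu+u)$. For $u>1$, summing (2) over $j>\mu+u-1$ gives $U(u)\le U(u-1)/(1+u/\mu)$. For $0<u\le1$, Markov's inequality gives $U(u)\le1/(1+u/\mu)$. We iterate and use that the logarithm is increasing:
$$P_\delta\le\prod_{m=0}^{\lceil t\rceil-1}\Big(1+\frac{t-m}{\mu}\Big)^{-1}\le\exp\Big(-\int_0^t\log\Big(1+\frac u\mu\Big)du\Big)=e^{-\mu h(\delta)}.$$
Since $h(\delta)\ge\delta^2/3$, this is at most $\sigma/2$ under the hypothesis of (1).

Now let $\delta>\delta_*$ and use the factors of Section 4.1. For a positive integer $\mu$, set $s=\mu L$ and $\sigma=2e^{-\delta^2\mu/3}$. Then $\sigma\in(0,1)$, and the hypothesis of (1) holds with equality. With $m=\lfloor(1+\delta)\mu\rfloor+1$,
$$P_\delta\ge\Pr(X=m)\longrightarrow \pi_\mu:=\frac{e^{-\mu}\mu^m}{m!}\qquad(L\to\infty).$$
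The estimate $\log m!=m\log m-m+O(\log m)$ gives $\log\pi_\mu=-\mu h(\delta)+O(\log\mu)$ as $\mu\to\infty$. Since $h(\delta)<\delta^2/3$, we can fix $\mu$ with $\pi_\mu>\sigma$. Then $P_\delta>\sigma$ for all sufficiently large $L$. □

## 5 Conclusion

With nonnegative factors, a star sampling score is binomial, so each step away from its mean reduces the probability by an explicit factor. One induction on this fact proves the guarantee of Lu *et al.* for $\delta\le1$ and gives a sample size for every $\delta>0$. The same comparison extends their guarantee to $\delta\le\delta_*$, beyond which it is false.
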